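# Sparse Precision Matrices Force Markovian Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging becomes cheap when the inverse of the covariance matrix is sparse. Ding and Zhang (2018) showed that Markovian covariance functions (MCFs) on an interval have this property for every design. They asked what structure the property requires and how many covariance functions have it. We answer both questions for all continuous, strictly positive definite covariance functions on compact connected metric spaces. Only two cases occur. In the first, the design space is a finite graph, the covariance is glued together from finitely many MCFs, and every $n$-point precision matrix has at most $n+O(1)$ nonzero entries above its diagonal. In the second, for every $n$ some design makes at least 40% of these entries nonzero. In particular, no continuous covariance function in two or more dimensions, stationary or not, is sparse on all designs. Observing several outputs at each point does not remove this obstruction. We also find the limit of methods based on hidden variables: in two or more dimensions their off-diagonal ranks can never stay bounded, but these ranks can be made to grow arbitrarily slowly.

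## 1 Introduction

Stochastic kriging (Ankenman et al. 2010) predicts the response surface of a simulation model by treating it as a Gaussian process. Prediction and estimation both require solving linear systems in an $n\times n$ covariance matrix, where $n$ is the number of design points. For large $n$ this step dominates the cost.

Most remedies approximate the matrix. Ding and Zhang (2018) proposed instead to choose a covariance function whose matrices have exactly sparse inverses. Their MCFs have the form
$$k(x,y)=p(\min(x,y))\,q(\max(x,y)),$$
with $p,q>0$ and $p/q$ strictly increasing. An MCF has a tridiagonal precision matrix on every design. In higher dimensions they take products of MCFs, and must then place the design on a lattice.

These results give sufficient conditions. They leave open whether other covariance functions are sparse, and whether a better multidimensional construction could dispense with the lattice. There is much room for such a construction. The covariance could be nonstationary, nonseparable and nowhere differentiable. Its sparsity pattern could depend on the design in any way, with no relation to distance. Its zeros could come from cancellation.

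We show that none of this freedom helps. *If all precision matrices of one fixed size are less than 40% full, then the design space is one-dimensional and the covariance is built from MCFs.*

### 1.1 Main Contributions

First, we classify the continuous covariance functions that are sparse on every design (Theorem 3). The design space is an arbitrary compact connected metric space. Its graph structure, the Markov property and the formula for the covariance are all conclusions of the theorem.

Second, we prove two facts about arbitrary positive definite matrices, on which the classification rests. Worst-case sparsity is either linear or quadratic in $n$ (Theorem 1). In the linear case, each connected component of the precision graph has boundedly many vertices of degree three or more (Theorem 2).

Third, we rule out sparse vector-valued fields in dimension $D\ge2$ (Theorem 4). This covers kriging with gradient observations, which Ding and Zhang suggested as a further use of their method.

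Finally, we consider structures that are sparse only after hidden variables are added, such as state-space models and hierarchical matrices. For $D\ge2$ their size cannot be bounded for any continuous covariance (Theorem 5). Yet for a suitable covariance the off-diagonal ranks grow as slowly as we please, on all designs at once (Theorem 6).

### 1.2 Related Literature

The matrices with tridiagonal inverses were described by Gantmacher and Krein (2002), and the covariances of Gauss–Markov processes by Mehr and McFadden (1965). The two-sided Markov property defines the reciprocal processes (Jamison 1970). These works start from a given order and a given conditional independence structure.

The closest recent work is that of Bolin et al. (2023, 2025). They study Markov fields on a given metric graph and show that the first-order ones have precision matrices that follow the graph. They also decompose Whittle–Matérn fields on each edge into a bridge and a term determined by the endpoints. Our representation (4) has this form, and our contribution is its necessity. Waghmare and Panaretos (2023) characterize the processes that obey a prescribed graph on a continuous index set. To our knowledge, it was not known that sparsity alone forces any such structure.

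Later exact methods use special designs (Ding and Zhang 2024), or use state-space models and kernel packets (Hartikainen and Särkkä 2010, Chen et al. 2022, Ding et al. 2024). On scattered designs in several dimensions, sparse precision matrices are used as approximations (Vecchia 1988, Lindgren et al. 2011, Schäfer et al. 2021), supported by the screening effect (Stein 2002). Our results show that such approximations cannot be made exact on all designs by changing the covariance function. In spirit they resemble the theorem of Mairhuber (1956), which confines Haar spaces to one dimension.

Theorem 2 is an algebraic analogue of the fact that a connected graph with no large star minor has few branch vertices; see Ding et al. (2001). The new difficulty is that eliminating a variable may delete edges. The separator rank of §5 is modeled on the cut-rank of Oum and Seymour (2006). The construction in Theorem 6 was suggested by the small separators of hyperbolic graphs (Benjamini et al. 2012).

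Section 2 fixes notation. Section 3 contains the two matrix theorems, §4 the classification, and §5 the multidimensional results. Section 6 concludes, and the Appendix proves Theorem 6.

## 2 Kriging and Sparse Precision Matrices

Let $\mathsf M$ be a centered Gaussian process on a set $\mathscr X$, with covariance function $k$. A *design* is a finite subset $X\subset\mathscr X$. Throughout, $k$ is strictly positive definite, so the covariance matrix $K_X$ of every design has an inverse $Q_X$.

The *precision graph* $G(X)$ joins $x\ne y$ when $Q_X(x,y)\ne0$. Independent simulation errors add a diagonal matrix $\Sigma_\varepsilon$ to $K_X$. The Woodbury identity then reduces stochastic kriging to systems in $Q_X+\Sigma_\varepsilon^{-1}$, which has the same graph.

For a design $S$, let $k_S$ be the conditional covariance given $\mathsf M_S=(\mathsf M(s))_{s\in S}$. The *weights* of $x\notin S$ on $S$ are the coefficients of $\mathbb E[\mathsf M(x)\mid \mathsf M_S]$.

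We use two standard identities (Rue and Held 2005, Chapter 2). If $X$ is the disjoint union of $C$ and $S$, and $W$ is the matrix whose row $x\in C$ holds the weights of $x$ on $S$, then
$$Q_X[C,C]^{-1}=k_S[C,C],\qquad W=-Q_X[C,C]^{-1}Q_X[C,S].\tag{1}$$
If one point $z$ is deleted, then
$$Q_{X\setminus\{z\}}(x,y)=Q_X(x,y)-\frac{Q_X(x,z)\,Q_X(z,y)}{Q_X(z,z)}.\tag{2}$$

By (1), the degree of $x$ in $G(X)$ is the number of its nonzero weights on $X\setminus\{x\}$. Also by (1),
$$k_S(y,z)=0\quad\text{whenever $S$ separates $y$ from $z$ in $G(X)$.}\tag{3}$$

We measure sparsity in two ways:

- $N_k(n)$ is the largest number of edges of $G(X)$ over all designs with $n$ points.
- $\Delta_k$ is the supremum of all degrees in all the graphs $G(X)$. Equivalently, it is the supremum of the number of nonzero weights in a kriging predictor.

## 3 Sparsity on Every Design

This section uses no topology and no continuity.

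### 3.1 Linear or Quadratic

If $\Delta_k<\infty$, then $N_k(n)\le \Delta_k n/2$. Otherwise the growth is quadratic.

**Theorem 1.** *If $\Delta_k=\infty$, then $N_k(n)\ge\frac25\binom n2$ for every $n\ge2$.*

*Proof.* Call $S$ *active* for $x\notin S$ if all weights of $x$ on $S$ are nonzero. Discarding points of zero weight does not change a predictor, so there are arbitrarily large active sets.

We claim that there are active sets of every size. Let $S$ be active with weights $w$, and put $P=Q_S$. By (2), deleting $z$ changes the weights to $w_s-w_zP(s,z)/P(z,z)$. Choose $z$ to minimize $|w_z|/\sqrt{P(z,z)}$. Since $P$ is positive definite, for $s\ne z$,
$$\Big|w_z\frac{P(s,z)}{P(z,z)}\Big|<|w_z|\sqrt{\frac{P(s,s)}{P(z,z)}}\le|w_s|.$$
So $S\setminus\{z\}$ is active, which proves the claim.

Now let $S$ be active for $x$ with $|S|=n$, and put $X=S\cup\{x\}$. Let $a$ and $b$ be the numbers of edges of $G(S)$ and $G(X)$. The vertex $x$ is adjacent to all of $S$. By (2), each pair in $S$ is therefore an edge of at least one of the two graphs. Hence $a+b\ge\binom{n+1}2$.

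Put $\varrho(s,t)=Q_X(s,t)/\sqrt{Q_X(s,s)Q_X(t,t)}$. By (2), deleting $z\notin\{s,t\}$ destroys an edge $st$ only if $\varrho(s,t)=\varrho(s,z)\varrho(z,t)$. In that case $s,t,z$ form a triangle, and $st$ has strictly the smallest $|\varrho|$ among its sides. So each triangle accounts for at most one such event, and there are at most $b(n-1)/3$ triangles.

Each edge avoids $n-1$ of the $n+1$ vertices. Averaging over the deleted vertex gives
$$N_k(n)\ \ge\ \frac23\cdot\frac{n-1}{n+1}\,b\ \ge\ \frac23\Big[\binom n2-a\Big]\ \ge\ \frac23\Big[\binom n2-N_k(n)\Big].$$
Rearranging completes the proof. ∎

### 3.2 Branch Vertices

A *branch vertex* is a vertex of degree at least three. Suppose a path in $G(X)$ passes many branch vertices. Eliminating most of the path should make its first vertex adjacent to many side neighbors. The next proof shows that cancellation cannot always prevent this.

**Theorem 2.** *Suppose $\Delta=\Delta_k<\infty$. Then every connected component of every $G(X)$ has at most $\Delta^{8\Delta+8}$ branch vertices.*

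*Proof.* We may assume $\Delta\ge3$. Write $Q=Q_X$ and $r=\Delta+1$, and suppose that a component has more than $\Delta^{8r}$ branch vertices. We construct a predictor with $r$ nonzero weights.

**Step 1: a path with side neighbors.** Root a breadth-first tree of the component at a branch vertex. A non-branch vertex has at most one child, so each branch vertex has at most $\Delta$ nearest branch descendants. Hence some path $v_0,\dots,v_\ell$ from the root contains at least $8r$ branch vertices. It is a shortest path in $G(X)$.

Choose branch vertices $v_{i_1},\dots,v_{i_r}$ on it with
$$i_1\ge3,\qquad i_{a+1}\ge i_a+7,\qquad \ell\ge i_r+r+3.$$
A shortest path has no chords, so each $v_{i_a}$ has a neighbor $u_a$ off the path. Moreover, a vertex off a shortest path has all its neighbors on the path within three consecutive positions. Thus the neighbors of $u_a$ on the path have positions in $I_a=\{i_a-2,\dots,i_a+2\}$. These windows are at least three positions apart, so the $u_a$ are distinct.

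**Step 2: removing twins.** Call $u_a$ a *twin* of $v_j$ if, for some $c\ne0$,
$$Q(u_a,v_i)=c\,Q(v_j,v_i)\quad\text{for all } i.$$
Then $u_a$ is adjacent to $v_{j-1},v_j,v_{j+1}$, and these positions lie in $I_a$. In this situation we exchange $u_a$ and $v_j$. The new path is again a shortest path, and the displaced vertex $v_j$ has its neighbors on it at positions $j-1,j,j+1$.

The displaced vertex is not a twin. It could only be a twin of $u_a$, and comparison at position $j-1$ would force the factor $1/c$. We would then have both
$$Q(v_j,u_a)=Q(u_a,u_a)/c\qquad\text{and}\qquad Q(u_a,v_j)=c\,Q(v_j,v_j).$$
Their product is $Q(u_a,v_j)^2=Q(u_a,u_a)Q(v_j,v_j)$, which contradicts positive definiteness.

For $b\ne a$, the vertex $u_b$ has a neighbor at least three positions from $j$. It is therefore adjacent to position $j$ on neither path, and the exchange does not affect it. After at most $r$ exchanges and relabeling, no $u_a$ is a twin.

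**Step 3: choosing where to cut.** Let $\mathcal S$ be the space of sequences $g=(g_0,\dots,g_\ell)$ with
$$\sum_jQ(v_i,v_j)\,g_j=0,\qquad 0<i<\ell.$$
This is a three-term recurrence with nonzero outer coefficients. So $\mathcal S$ is two-dimensional, and any two consecutive terms are free and determine $g$.

Define $\phi_a(g)=\sum_jQ(u_a,v_j)g_j$. This involves only $(g_{j-1},g_j,g_{j+1})$ for some $j\in I_a$. As $g$ ranges over $\mathcal S$, these triples fill the plane defined by equation $j$. Since $u_a$ is not a twin, $\phi_a$ does not vanish identically on $\mathcal S$.

A nonzero $g\in\mathcal S$ has at most one zero. Indeed, suppose $g_e=g_{e'}=0$. The terms strictly between positions $e$ and $e'$ form a null vector of a principal submatrix of $Q$, so they vanish. Then two consecutive terms vanish, and $g=0$.

For each $e$, let $g^e\in\mathcal S$ be nonzero with $g^e_e=0$. These vectors are pairwise nonproportional, so each $\phi_a$ vanishes on at most one of them. Among the $r+1$ positions $e=i_r+3,\dots,i_r+r+3$, choose one with $\phi_a(g^e)\ne0$ for all $a$.

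Let $C=\{v_0,\dots,v_{e-1}\}$, and let $g_C\ne 0$ be the restriction of $g^e$ to $C$. By the recurrence and $g^e_e=0$, the vector $Q[C,C]g_C$ vanishes except at $v_0$. Its value $c$ there is nonzero because $Q[C,C]$ is invertible. Hence row $v_0$ of $Q[C,C]^{-1}$ is $g_C^{\intercal}/c$.

By (1), the predictor of $\mathsf M(v_0)$ from $X\setminus C$ gives $u_a$ the weight $-\phi_a(g^e)/c\ne0$. It has at least $\Delta+1$ nonzero weights, a contradiction. ∎

## 4 Glued Markovian Covariance Functions

Three examples suggest the general form.

**Example 1 (Brownian motion).** On $[1,2]$, Brownian motion is the linear interpolant of its two end values plus an independent Brownian bridge. The bridge has an MCF as its covariance.

**Example 2 (Triangular covariance).** Let $k(x,y)=1-|x-y|$ on $[0,1]$. This is not an MCF. The end values are independent. Given them, the process is their linear interpolant plus a bridge with covariance $2x(1-y)$ for $x\le y$.

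**Example 3 (Long-range dependence).** Place any nondegenerate Gaussian vector on finitely many points of an interval, including its ends. Interpolate linearly and add independent Brownian bridges. Distant points can now be adjacent in $G(X)$, but only boundedly many pairs are.

We say that $\mathscr X$ is a *finite graph* with finite vertex set $V$ if it is a union of finitely many arcs, called edges, with the following properties. Each edge has two distinct endpoints in $V$ and contains no other vertex. Different edges meet only in vertices. We identify each edge with $[0,1]$.

**Definition.** A covariance function on a finite graph is a *glued MCF* if, for some choice of vertices and edges, its process has the following form. On each edge $e$, with endpoints $v=0$ and $v'=1$,
$$\mathsf M(x)=q_e(x)\,\mathsf M(v)+p_e(x)\,\mathsf M(v')+\mathsf R_e(x).\tag{4}$$
Here:

1. $\mathsf M_V$ has an arbitrary positive definite covariance matrix $\Gamma$.
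2. $p_e$ and $q_e$ are continuous, with $p_e(0)=q_e(1)=0$ and $p_e(1)=q_e(0)=1$. On $(0,1)$ they are positive, and $p_e/q_e$ is strictly increasing.
3. The processes $\mathsf R_e$ are independent of each other and of $\mathsf M_V$. Each has the MCF $c_e\,p_e(\min(x,y))\,q_e(\max(x,y))$ as its covariance, with $c_e>0$.

**Theorem 3.** *Let $\mathscr X$ be a compact connected metric space with more than one point. Let $k$ be continuous and strictly positive definite on $\mathscr X$. The following are equivalent.*

*(i) $N_k(n)<\frac25\binom n2$ for some $n\ge2$.*

*(ii) $\Delta_k<\infty$.*

*(iii) $\mathscr X$ is a finite graph and $k$ is a glued MCF.*

*(iv) There is a constant $C$ such that $N_k(n)\le n+C$ for all $n$.*

Theorem 1 gives (i)⇒(ii), and (iv)⇒(i) is immediate. We prove (iii)⇒(iv) in §4.1, and (ii)⇒(iii) in §4.2 and §4.3.

### 4.1 Glued MCFs Are Sparse

Let $X$ be a design. On an edge $e$, let $x_1<\dots<x_j$ be its interior design points, and let $\kappa_e$ be the covariance matrix of $\mathsf R_e$ at these points. By Theorems 1 and 3 of Ding and Zhang (2018), $\kappa_e$ is positive definite and $\kappa_e^{-1}$ is tridiagonal.

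By (4), the quadratic form of $Q_{X\cup V}$ at a vector $f$ is
$$f_V^{\intercal}\Gamma^{-1}f_V+\sum_e(f_e-f_vq_e-f_{v'}p_e)^{\intercal}\kappa_e^{-1}(f_e-f_vq_e-f_{v'}p_e),\tag{5}$$
where $f_e,p_e,q_e$ denote vectors of values at $x_1,\dots,x_j$.

The first column of $\kappa_e$ is a multiple of $q_e$, and the last is a multiple of $p_e$. Hence $\kappa_e^{-1}q_e$ is supported on $x_1$, and $\kappa_e^{-1}p_e$ is supported on $x_j$.

Let $Z$ consist of $V$ and the first and last interior design points of every edge. Its size is bounded independently of $X$. By (5), two points adjacent in $G(X\cup V)$ are either consecutive interior design points of an edge or both in $Z$. By (2), deleting the points of $V\setminus X$ changes only entries within $Z$. So $G(X)$ has at most $|X|+\binom{|Z|}2$ edges, which proves (iv). ∎

### 4.2 The Shape of the Design Space

We now assume (ii). We will partition $\mathscr X$ into linearly ordered sets, called *chains*. For $a\le b$ in one chain, $(a,b)$ and $[a,b]$ denote intervals of that chain.

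**Lemma 1.** *$\mathscr X$ can be partitioned into finitely many chains so that, for all $a<b$ in the same chain,*
$$k_{\{a,b\}}(y,z)=0\quad\text{for all } y\in(a,b) \text{ and } z\in\mathscr X\setminus[a,b].\tag{6}$$

*Proof.* Link $x$ and $y$ when $k(x,y)\ne0$. By continuity, each point is linked to all nearby points, so the connected classes of this relation are open. As $\mathscr X$ is connected, there is only one class. Every design is therefore contained in a design $X$ for which no reordering makes $K_X$ block diagonal. The same then holds for $Q_X$, so $G(X)$ is connected.

For such an $X$, let $V_X$ be the set of branch vertices, or any single vertex if there are none. By Theorem 2, $|V_X|\le B$ for a constant $B$. Each component of $G(X)-V_X$ is attached to $V_X$, and its vertices have degree at most two in $G(X)$. So there are at most $B\Delta_k$ components, each is a path, and the inner vertices of a path have no neighbors off it.

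Take these paths, and the single points of $V_X$, as chains. By (3), property (6) holds within $X$. The property passes to subsets. Hence every design has such a partition into at most $J=B+B\Delta_k$ chains.

To pass to $\mathscr X$, consider all pairs consisting of a labeling $\mathscr X\to\{1,\dots,J\}$ and a binary relation on $\mathscr X$. They form a compact space in the product topology. For each design, the pairs that define a valid partition of it form a nonempty closed set. These sets have the finite intersection property, and any point in their intersection gives the required partition. ∎

**Lemma 2.** *$\mathscr X$ is a finite graph, and (6) holds for every closed subarc $[a,b]$ of every edge.*

*Proof.* Let $a<b$ lie in one chain. The function $k_{\{a,b\}}$ is continuous, and $k_{\{a,b\}}(y,y)>0$ for $y\notin\{a,b\}$. So it is nonzero at $(y,y')$ for all $y'$ near $y$. By (6), such a $y'$ lies in $(a,b)$ exactly when $y$ does. Therefore
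$$(a,b)\text{ is open in }\mathscr X\quad\text{and}\quad[a,b]\text{ is closed in }\mathscr X.\tag{7}$$

Call $a<a'$ a *jump* if $(a,a')$ is empty. If a chain had two jumps $a<a'\le b<b'$, then $[a',b]=(a,b')$ would be open, closed, nonempty and proper. This contradicts connectedness. So each chain has at most one jump. Cutting it there preserves (6), and we may assume that there are no jumps.

Let $V_0$ be the finite set of least and greatest elements of chains. Let $T$ be a nonempty set obtained from a chain by removing such elements. It is densely ordered and has no endpoints. By (7), it is open in $\mathscr X$.

Each $[a,b]\subset T$ is compact, and by (7) its topology contains the order topology. The latter is Hausdorff, so the two coincide. Thus $T$ carries the order topology. It is separable, and its closed intervals are compact, so its order is Dedekind complete. By Cantor's characterization of the real line, there is an increasing homeomorphism $\gamma:(0,1)\to T$.

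Consider the cluster set $\bigcap_{\epsilon>0}\overline{\gamma((0,\epsilon))}$. It is nonempty and connected, being a nested intersection of compact connected sets. It misses the other sets of type $T$, which are open and disjoint from $T$. It also misses $T$, because $\gamma((\epsilon,1))$ is open and disjoint from $\gamma((0,\epsilon))$. So it lies in the finite set $V_0$ and is a single point. The same holds at $1$, and $\gamma$ extends continuously to $[0,1]$.

Add the midpoint $\gamma(1/2)$ of each $T$ to $V_0$, and take the two halves as edges. Each edge has distinct endpoints. The edges cover $\mathscr X$, since a point left over would be isolated. Finally, $k_{\{a,b\}}(y,z)$ is continuous in $a$ and $b$ as long as $a\ne b$. So (6) extends to subarcs that end at a vertex. ∎

### 4.3 The Form of the Covariance

Fix an edge $e=[0,1]$. Define $q,p$ and $\mathsf R_e$ by
$$\mathbb E[\mathsf M(y)\mid\mathsf M(0),\mathsf M(1)]=q(y)\mathsf M(0)+p(y)\mathsf M(1)=\mathsf M(y)-\mathsf R_e(y).$$
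Then $p$ and $q$ are continuous and have the required end values. By Lemma 2, $\mathsf R_e$ is uncorrelated with $\mathsf M(z)$ for every $z$ outside the interior of $e$. So it is independent of $\mathsf M_V$ and of the other residual processes. It remains to find its covariance $\kappa=k_{\{0,1\}}$.

Let $0<y<y'<1$, and let $Q$ be the precision matrix of $\{0,y,y',1\}$. Applying (6) to $[0,y']$ and to $[y,1]$ gives $Q(y,1)=Q(y',0)=0$. By (1), there are numbers $\alpha,\beta$ with
$$\begin{pmatrix}q(y)&p(y)\\ q(y')&p(y')\end{pmatrix}=\begin{pmatrix}\kappa(y,y)&\kappa(y,y')\\ \kappa(y,y')&\kappa(y',y')\end{pmatrix}\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}.$$
Consequently,
$$q(y')\,\kappa(y,y)=q(y)\,\kappa(y,y'),\qquad p(y)\,\kappa(y',y')=p(y')\,\kappa(y,y').\tag{8}$$

Suppose $q$ had a first zero $y'\in(0,1)$. For $y$ slightly below $y'$, both $q(y)$ and $\kappa(y,y')$ would be positive, contradicting (8). So $q>0$ on $(0,1)$, and by symmetry $p>0$ there. Now (8) gives
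$$\frac{\kappa(y,y)}{p(y)q(y)}=\frac{\kappa(y,y')}{p(y)q(y')}=\frac{\kappa(y',y')}{p(y')q(y')}.$$
This holds for all $y<y'$, so the common value is a constant $c_e>0$. Thus $\kappa(y,y')=c_e\,p(y)q(y')$.

Finally, the strict inequality $\kappa(y,y')^2<\kappa(y,y)\kappa(y',y')$ says that $p(y)/q(y)<p(y')/q(y')$. This proves (iii) and completes the proof of Theorem 3. ∎

**Remark 1.** Ding and Zhang ask for two properties, a sparse inverse and an explicit one. Theorem 3 shows that the first implies the second. Their closed form for $\kappa_e^{-1}$ and formula (5) give every precision matrix, up to inversions of bounded size.

**Remark 2.** Both continuity and connectedness are needed. Pulling back Brownian motion through a bijection from the square to $[1,2]$ gives a sparse but discontinuous covariance on the square. Restricting Brownian motion to a Cantor subset of $[1,2]$ gives a sparse covariance on a space that is not a finite graph.

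## 5 Multidimensional Design Spaces

A closed ball in $\mathbb R^D$, $D\ge2$, is not a finite graph, since no finite set disconnects it. Theorem 3 therefore has the following consequence.

**Corollary 1.** *Let $k$ be continuous and strictly positive definite on a ball in $\mathbb R^D$, $D\ge2$. For every $n\ge2$ there is a nonempty open set of $n$-point designs whose precision graphs have at least $\frac25\binom n2$ edges. On these designs, an exact Vecchia factorization with at most $j$ conditioning points per observation requires $j(j+1)\ge\frac25(n-1)$, whatever the ordering.*

*Proof.* Apply Theorem 3 to a smaller closed ball. Nonzero entries remain nonzero under small perturbations of the design. A Vecchia factorization writes $Q_X$ as a sum of $n$ rank-one matrices, each supported on at most $j+1$ points. So $G(X)$ has at most $n\binom{j+1}2$ edges. ∎

We next examine two ways of enlarging the model.

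### 5.1 Several Outputs

On the line, a smooth process can become Markovian when its derivatives are observed with it. The next result shows that this fails in higher dimensions. Its proof is independent of §3 and §4.

**Theorem 4.** *Let $\mathsf M=(\mathsf M_1,\dots,\mathsf M_m)$ be a Gaussian field on an open ball $\mathscr X\subset\mathbb R^D$, $D\ge2$. Assume that its covariance is continuous, and nonsingular on every design. All $m$ outputs are observed at each design point.*

*(a) For every $x\in\mathscr X$, the number of design points with a nonzero weight in the predictor of $\mathsf M_1(x)$ is unbounded over designs.*

*(b) For infinitely many $n$, some $n$-point design has at least $(1-o(1))\,n^2/(4m)$ nonzero blocks above the diagonal of its precision matrix.*

*Proof.* (a) Suppose the number is at most $\Delta$. Take a design $S\not\ni x$ with $3\Delta+1$ points, and let $T\subset S$ be the points with a nonzero weight. Define the continuous function
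$$r(y)=\operatorname{Cov}(\mathsf M(y),\mathsf M_1(x)\mid\mathsf M_T)\in\mathbb R^m.$$
The predictors from $T$ and from $S$ agree, so $r$ vanishes on $S$. The open set $U=\{r\ne0\}$ contains $x$.

Its boundary $\partial U$ in $\mathscr X$ has at least $N=2\Delta+1$ points outside $T$. This is clear if $\partial U$ is infinite. If it is finite, then $\mathscr X\setminus\partial U$ is connected and hence equals $U$, so that $S\setminus T\subset\partial U$. Fix such points $b_1,\dots,b_N$.

In every small ball around $b_i$, the norm $|r|$ takes all sufficiently small positive values. So for small $t>0$ we can choose $y_i(t)$ with $|r(y_i(t))|=t$ and $y_i(t)\to b_i$ as $t\to0$.

For $\sigma\in\{0,1\}^N$, let $Y_\sigma$ contain $y_i(t)$ if $\sigma_i=1$, and $b_i$ if $\sigma_i=0$. In the predictor from $T\cup Y_\sigma$, the weights on $Y_\sigma$ are
$$w_\sigma=\operatorname{Var}(\mathsf M_{Y_\sigma}\mid\mathsf M_T)^{-1}r_\sigma,$$
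where $r_\sigma$ has blocks $\sigma_i\,r(y_i(t))$. By continuity, $w_\sigma=Ar_\sigma+o(t)$, where $A$ is the inverse of the conditional covariance matrix at $b_1,\dots,b_N$.

Changing $\sigma_i$ changes block $i$ of $w_\sigma$ by $\pm A_{ii}\,r(y_i(t))+o(t)$. This is nonzero for small $t$, because $A_{ii}$ is positive definite. So for each $i$, block $i$ is nonzero for at least half of all $\sigma$. Some $w_\sigma$ therefore has at least $N/2>\Delta$ nonzero blocks, a contradiction.

(b) By (a), there are arbitrarily large designs $S$ such that $Q=Q_{S\cup\{x\}}$ has $Q(x,s)\ne0$ for all $s\in S$. Put $F_s=Q(x,x)^{-1/2}Q(x,s)$. The block form of (2) is
$$Q_S(s,s')=Q(s,s')-F_s^{\intercal}F_{s'}.$$
Choose a unit vector $f_s\in\mathbb R^m$ in the column space of each $F_s$. If $F_s^{\intercal}F_{s'}=0$, then $f_s\perp f_{s'}$. On the other hand, with $n=|S|$,
$$\sum_{s,s'}\langle f_s,f_{s'}\rangle^2=\Big\|\sum_sf_sf_s^{\intercal}\Big\|_F^2\ge n^2/m.$$
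Hence $F_s^{\intercal}F_{s'}\ne0$ for at least $(n^2/m-n)/2$ unordered pairs. Each such pair gives a nonzero block of $Q_S$ or of $Q$. One of the two matrices has at least half of them. ∎

### 5.2 Hidden Variables

A dense precision matrix can still be tractable. For a symmetric matrix $K$ indexed by $n\ge2$ points $X$, define the *separator rank*
$$\operatorname{sr}(K)=\min\{\operatorname{rank}K[A,X\setminus A]:\ n/3\le|A|\le2n/3\}.$$
Adding a diagonal error matrix does not change it. The usual exact structures keep it small, in any ordering of the design:

- A state-space model of dimension $w$ gives $\operatorname{sr}\le w$. So does a hierarchical off-diagonal low-rank (HODLR) matrix of rank $w$ with balanced splits.
- A kernel-packet factorization $K=H^{-1}\Phi$ with half-bandwidths at most $w$ gives $\operatorname{sr}\le2w$. This is because the off-diagonal blocks of $H$ and $H^{-1}$ have equal rank.
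- A marginal of a Gaussian Markov random field of treewidth $w$ gives $\operatorname{sr}\le w+1$. This is because some $w+1$ nodes split the observed nodes in a balanced way.

We show that bounded separator rank is impossible for $D\ge2$, even on lattices and even up to a constant factor in the matrix. For a continuous $k$ on $[0,1]^D$, put
$$\rho(h)=\sup_{|x-y|\le h}\operatorname{Var}(\mathsf M(x)-\mathsf M(y)),\qquad\lambda(\delta)=\inf_S\lambda_{\min}(K_S),$$
where $S$ ranges over designs whose points are at least $\delta$ apart. By compactness, $\rho(h)\to0$ as $h\to0$, and $\lambda(\delta)>0$.

**Theorem 5.** *Let $k$ be continuous and strictly positive definite on $[0,1]^D$, $D\ge2$, and let $\tau\ge1$. Let $j\ge2$ and $L\ge1$ be integers such that $h=1/(jL)$ satisfies $2\tau\rho(h)\le\lambda(1/j)$. Let $X=\{h,2h,\dots,1\}^D$. Then every symmetric $\tilde K$ with $K_X\preceq\tilde K\preceq\tau K_X$ satisfies*
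$$\operatorname{sr}(\tilde K)\ge\frac4{9D}\,j^{D-1}.$$
*For every $j$ the hypothesis holds once $L$ is large, so these separator ranks are unbounded.*

*Proof.* Fix a balanced split $X=A\cup B$. Call an axis-parallel lattice line *mixed* if it meets both parts. Under the uniform distribution on $X$, the indicator of $A$ has variance at least $2/9$.

The Efron–Stein inequality (Efron and Stein 1981) bounds this variance by the sum, over the $D$ directions, of the average variance along a line. That variance is at most $1/4$ on mixed lines and zero on the others. So in some direction at least a fraction $8/(9D)$ of the lines are mixed.

Group the lines of that direction by their lattice coordinates modulo $L$. Each group has $j^{D-1}$ lines, at least $1/j$ apart. Some group contains $r\ge\frac8{9D}j^{D-1}$ mixed lines. On each of them choose adjacent points $a_i\in A$ and $b_i\in B$.

Let $\tilde{\mathsf M}$ have covariance $\tilde K$, and put $\Lambda=(\tilde K(a_i,a_{i'}))_{i,i'}$. Then $\Lambda\succeq\lambda(1/j)I$. Write
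$$\Lambda^{-1}\big(\tilde K(a_i,b_{i'})\big)_{i,i'}=I+E.$$
Column $i$ of $E$ holds the regression coefficients of $\tilde{\mathsf M}(b_i)-\tilde{\mathsf M}(a_i)$ on $\tilde{\mathsf M}(a_1),\dots,\tilde{\mathsf M}(a_r)$. Hence
$$\lambda(1/j)\,|E_i|^2\le E_i^{\intercal}\Lambda E_i\le\operatorname{Var}(\tilde{\mathsf M}(b_i)-\tilde{\mathsf M}(a_i))\le\tau\rho(h).$$
So $\|E\|_F^2\le r/2$. On the null space of $I+E$ the matrix $E$ acts as $-I$, so that space has dimension at most $r/2$. Therefore $\operatorname{rank}\tilde K[A,B]\ge r/2$. ∎

**Remark 3.** For a Matérn covariance of smoothness $0<\nu<1$, we have $\rho(h)\le Ch^{2\nu}$ and $\lambda(\delta)\ge c\,\delta^{2\nu}$ (Wendland 2005, Theorem 12.3). Then $L$ can be chosen independently of $j$. For fixed $\tau$, the separator rank is at least of order $n^{1-1/D}$.

### 5.3 Arbitrarily Slow Growth

In view of Theorem 1, one might expect a gap here too, with polynomial growth forced for every covariance. There is no such gap.

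**Theorem 6.** *Let $D\ge1$, and let $\omega(n)$ be any nondecreasing function tending to infinity. There is a continuous, strictly positive definite $k$ on $[0,1]^D$ such that every design with $n\ge2$ points satisfies*
$$\operatorname{sr}(K_X)\le1+\max\{(D+1)4^D,\ \omega(n)\}.$$

The proof is in the Appendix.

**Remark 4.** Apply Theorem 6 recursively to both parts of the split. On every design, and for all error variances, $K_X+\Sigma_\varepsilon$ is then exactly a HODLR matrix of rank $O(\omega(n))$ and depth $O(\log n)$. Given this representation, linear systems and the determinant take $O(n\,\omega(n)^2\log^2n)$ operations (Ambikasaran et al. 2016). The theorem marks the limit of Theorem 5 and does not supply a practical model. The covariance it constructs is extremely anisotropic.

## 6 Concluding Remarks

Up to finite gluing, MCFs are the only continuous covariance functions on compact connected spaces whose precision matrices are sparse on every design. In two or more dimensions, a method that relies on exact sparsity must therefore restrict the design or give up continuity. Additional outputs do not change this. Hidden variables come arbitrarily close to bounded rank but never reach it.

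Our lower bounds concern the worst design of each size, and they do not limit the accuracy of sparse approximations. Three questions remain open. We do not know whether the constant $2/5$ in Theorem 1 can be raised to $1$. We have not classified the sparse vector-valued processes on an interval. Nor have we classified the multidimensional covariance functions that are sparse on all lattices.

## Appendix: Proof of Theorem 6

**Construction.** Put $m_1=1$ and $m_{t+1}=b_tm_t$, where the integer $b_t\ge2$ is so large that
$$\omega(n)\ge(D+1)(m_t+1)^D\quad\text{whenever } 8n>b_t.\tag{9}$$

We build a forest of integer sequences by depth-first search, with roots $(1),(2),\dots$. Sequences of length at most $D$ are *nodes*, and sequences of length $D+1$ are *leaves*. The $t$-th node visited, say $\nu$, receives the resolution $m(\nu)=m_t$ and the children $(\nu,0),\dots,(\nu,m_t)$. Each tree is finite, so every root is reached. Nodes are visited in lexicographic order, and we order the leaves in the same way.

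For a leaf $\ell=(i_0,\dots,i_D)$, let $\nu_d=(i_0,\dots,i_{d-1})$ and define a product of hat functions,
$$\psi_\ell(x)=\prod_{d=1}^D\big(1-|m(\nu_d)\,x^{(d)}-i_d|\big)_+.$$
With any positive summable coefficients $c_\ell$, put
$$k(x,y)=\sum_\ell c_\ell\,\psi_\ell(x)\psi_\ell(y).$$

The series converges uniformly, so $k$ is continuous. The functions under each root sum to one, and their supports shrink to points as $i_0\to\infty$. So in any design, each point has a function $\psi_\ell$ that is positive there and zero at all other design points. Hence $k$ is strictly positive definite.

Fix $n$. Let $\Omega$ be the largest of $4$ and the numbers $m_t+1$ with $b_t<8n$. By (9),
$$(D+1)\Omega^D\le\max\{(D+1)4^D,\ \omega(n)\}.$$
Say that two points are *$\ell$-linked* if some $\psi_{\ell''}$ with $\ell''\ge\ell$ is positive at both.

**Lemma 3.** *Let $C$ be a set of at most $n$ points that is connected by $\ell$-links. Then the restrictions to $C$ of the functions $\psi_{\ell'}$, $\ell'<\ell$, span at most $(D+1)\Omega^D$ dimensions.*

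*Proof.* Fix $e\in\{0,\dots,D\}$, and consider the leaves $\ell'<\ell$ that first differ from $\ell$ in position $e$. It suffices to show that, for each $d$, their $d$-th factors span at most $\Omega$ dimensions on $C$.

Let $\nu_d$ be the $t$-th node and put $h=1/m_t$. For every $\ell''\ge\ell$, the node $\nu''_d$ is $\nu_d$ or a later node. So each link changes coordinate $d$ by less than $2h$.

**Case 1 ($d<e$).** All the factors equal that of $\psi_\ell$.

**Case 2 ($d>e$).** The node $\nu'_d$ precedes $\nu_d$. So each factor is continuous and piecewise linear, with breakpoints at multiples of $1/m_{t-1}$. Such functions span $m_{t-1}+1$ dimensions, which suffices if $b_{t-1}<8n$. Otherwise, the $d$-th coordinates of $C$ lie in an interval of length $2nh<1/m_{t-1}$. It contains at most one breakpoint, so the dimension is at most three.

**Case 3 ($d=e$).** The factors are hats centered at $ih$ with $i<i_e$, and they vanish when $x^{(e)}\ge i_eh$. There are at most $m_t+1$ of them, which suffices if $b_t<8n$.

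Otherwise, let $H=\{x:x^{(e)}>(i_e-1)h\}$. A link with $\nu''_e=\nu_e$ has $i''_e\ge i_e$, so it joins two points of $H$. Any other link has resolution at least $m_{t+1}$ in coordinate $e$, so it changes that coordinate by less than $h/(4n)$.

If $C$ misses $H$, its $e$-th coordinates therefore lie in an interval of length $h/4$. If $C$ meets $H$, then following a shortest sequence of links to $H$ shows that every point of $C$ has $x^{(e)}>(i_e-5/4)h$. In both situations, the points of $C$ with $x^{(e)}<i_eh$ have their $e$-th coordinates in an interval of length $5h/4$. At most four hats are nonzero there. ∎

**The split.** Let $X$ have $n$ points. We use a simple observation. Suppose disjoint sets, each of size at most $n/2$, have total size more than $n/2$. Then some union of them has size between $n/3$ and $2n/3$: take one set of size at least $n/3$ if there is one, and otherwise add sets until $n/3$ is reached.

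Consider the components of $X$ under $\ell$-links. For large $\ell$ they are single points. If for the first leaf no component has more than $n/2$ points, a union of components gives a balanced split of rank zero.

Otherwise, let $\ell$ be the last leaf for which some component $C$ has more than $n/2$ points. Then $C$ is a union of components for the next leaf, each of size at most $n/2$. Let $A\subset C$ be a union of these with $n/3\le|A|\le2n/3$.

No $\psi_{\ell'}$ with $\ell'>\ell$ is positive both at a point of $A$ and at a point of $X\setminus A$. So the columns of $K_X[A,X\setminus A]$ lie in the span of the restrictions to $A$ of the functions $\psi_{\ell'}$, $\ell'\le\ell$. By Lemma 3, this span has dimension at most $1+(D+1)\Omega^D$. ∎
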